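# Polynomial-size dual-equivariant quantum circuits: Ancilla-free synthesis up to sector phases for every fixed compact symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-equivariant quantum circuits respect both a group acting on every site and the permutations of the sites. Lie-algebraic criteria decide which unitaries few-body gates of this kind can reach, but they do not bound the number of gates. We prove a polynomial bound for any fixed local dimension and any fixed compact on-site group, connected or not. Up to one phase per symmetry sector, every dual-equivariant unitary on $N$ sites is exactly a product of $\mathrm{poly}(N)$ dual-equivariant gates of bounded order and bounded angle, with no ancillas. The order is at most twice the generating degree of a ring of invariants; for the qubit pairs of HyQuRP, interactions among twelve pairs suffice. The exponent depends on the group and the local dimension, and we do not compute it. It follows that random circuits of these gates mix in polynomial depth modulo sector phases. At that depth, the expectation of any invariant observable has variance at least an inverse polynomial times its squared range.

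## I. Introduction

Building a symmetry of the data into a model shrinks the hypothesis class without discarding the target. This principle underlies equivariant neural networks [1] and has been carried over to parameterized quantum circuits [2, 3]. Point clouds, molecules and crystals have two symmetries at once: a spatial group, and the relabeling of the points. Park and Park [4] imposed both on qubits by assigning a block of qubits to each point. They described all the resulting *dual-equivariant* gates, counted their generators, and built the classifier HyQuRP from a small subfamily.

A general generator in their framework couples all $N$ blocks, whereas their polynomial gate count requires interactions of bounded order. This raises a basic question. How much of the dual-equivariant unitary group can a circuit reach if it has bounded order *and* polynomial depth?

The theory of symmetric circuits mostly addresses unlimited depth. Few-body gates cannot in general control the phases between symmetry sectors [5]. In several settings they control everything else, a property called semi-universality [6–9]. However, semi-universality does not bound the depth. Rotations of one qubit about two axes at angle $\varepsilon$ generate $\mathrm{SU}(2)$, but need on the order of $1/\varepsilon$ gates. A many-body system could hide an exponentially small $\varepsilon$, as in tunneling. This is hard to exclude by calculation, because the multiplicity spaces of a general group have no convenient explicit basis.

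In this paper, we show that no such bottleneck exists. Our main contributions are the following.

- For every fixed compact on-site group and local dimension, every dual-equivariant unitary is, up to sector phases, an exact product of polynomially many gates of an explicit bounded order (Theorem 8).
- We prove a quantitative double commutant theorem for a fixed number of bosonic modes. An operator that nearly commutes with the few-body invariants nearly commutes with all invariants, with polynomial loss (Theorem 6).
- Random dual-equivariant circuits have an inverse-polynomial spectral gap modulo sector phases. This gives a variance bound for invariant observables without assuming that the circuit is a design (Corollary 10).

## II. Preliminaries

Throughout, $N\ge2$. The letter $C$ denotes a constant that may change from line to line. It depends on the group, its representation and any data called fixed, but never on $N$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The twirl over a compact group $K$ is $\mathcal T_K$.

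### A. Dual-equivariant operators

Let $V=\mathbb C^d$ be the space of one site, and let $G\le \mathrm U(V)$ be a closed subgroup. The operators on $V^{\otimes N}$ that commute with all $g^{\otimes N}$ and with $\mathfrak S_N$ form an algebra

$$\mathcal D_N\cong\bigoplus_\lambda \mathrm{End}(M_\lambda).$$

Here $\lambda$ runs over the irreducible representations of $G\times\mathfrak S_N$ that occur, called *sectors*, and $M_\lambda$ is the multiplicity space. We have $\dim\mathcal D_N\le\binom{N+d^2-1}{N}\le N^C$. A *sector phase* is a central unitary of $\mathcal D_N$.

### B. Gates of bounded order

For $h\in\mathcal D_k$ and $N\ge k$, put $h^{[N]}=\mathcal T_{\mathfrak S_N}[h\otimes I]$. These operators form the space $\mathcal D_{N,k}$ of generators of *order at most $k$*. For $k>N$ we set $\mathcal D_{N,k}=\mathcal D_N$.

We have $\mathrm{Tr}(h^{[N]}\rho^{\otimes N})=\mathrm{Tr}(h\rho^{\otimes k})$ for all states $\rho$, and the $\rho^{\otimes k}$ span the permutation-invariant operators. Hence, for fixed $k$,

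$$\|h^{[N]}\|\le\|h\|\le C\|h^{[N]}\|. \tag{1}$$

Let $\mathcal U$ be the enveloping algebra of $\mathfrak{gl}(V)$, and let $\mathcal U_k$ be its part of degree at most $k$. Then $\mathcal D_{N,k}$ is the image of $\mathcal U_k^G$. By inclusion–exclusion, $\frac{N!}{(N-k)!}h^{[N]}$ is the image of an element of $\mathcal U_k^G$ that does not depend on $N$.

By Hilbert's theorem, the ring $\mathcal I=\mathrm{Sym}(\mathrm{End}\,V)^G$ is finitely generated. Let $\beta(G)$ be the least integer such that it is generated in degrees at most $\beta(G)$.

### C. Bosons and highest weight vectors

Let $\mathcal P=\mathbb C[z_1,\dots,z_n]$, with the inner product of the standard complex Gaussian measure $\gamma$. Its degree-$N$ part is $\mathcal P_N\cong\mathrm{Sym}^N\mathbb C^n$. The adjoint of multiplication by $z_i$ is $\partial_i$.

For a closed subgroup $K\le\mathrm U(n)$, let $\mathcal A(K)=\mathrm{End}(\mathcal P_N)^K$. Let $\mathcal B_k(K)\subset\mathcal A(K)$ consist of the invariant linear combinations of $z^a\partial^b$ with $|a|=|b|\le k$. These are the invariant $k$-body operators. Adjoining the scalars to $K$ changes neither space, so we assume that $K$ contains them.

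Fix a maximal torus $T$ and a system of positive roots of the identity component $K^0$. The highest weight vectors span a subring

$$R=\bigoplus_\nu R_\nu\subset\mathcal P.$$

It is a domain, and it is finitely generated by the Hadžiev–Grosshans theorem [10]. Each $R_\nu$ lies in a single degree, which we call the degree of $\nu$. If $V_\nu$ is the irreducible representation of highest weight $\nu$, then

$$\mathcal P_N\cong\bigoplus_{\deg\nu=N}V_\nu\otimes R_\nu,\qquad \mathcal A(K^0)\cong\bigoplus_{\deg\nu=N}\mathrm{End}(R_\nu).$$

For $f\in R_\alpha$, let $m_f:R_{\nu-\alpha}\to R_\nu$ be multiplication by $f$.

The Harish-Chandra isomorphism gives fixed Casimir operators $\Omega_1,\dots,\Omega_l$ of $K^0$ whose eigenvalues $\Omega_i(\nu)$ separate the highest weights. We scale them to have integer eigenvalues, which have size at most $N^C$.

Finally, for $\zeta\in\mathbb C^n$, define $v_\zeta\in R_\nu$ by $\langle v_\zeta,s\rangle=s(\zeta)$ for all $s\in R_\nu$. Then

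$$\int|v_\zeta\rangle\langle v_\zeta|\,d\gamma(\zeta)=I_{R_\nu}. \tag{2}$$

Let $Z_\nu$ be the set of normalized nonzero $v_\zeta$, the *projected coherent states*. It is connected, because the complement of a proper algebraic subset of $\mathbb C^n$ is connected.

### D. Commutator seminorms

A *commutator seminorm* on a finite-dimensional $C^*$-algebra is a function $\delta(a)=\|[X,\Phi(a)]\|_2$. Here $\Phi$ is a $*$-homomorphism into a matrix algebra, not necessarily unital, and $X$ is any matrix. It satisfies

$$\delta(ab)\le\delta(a)\|b\|+\|a\|\delta(b),\qquad \delta(\phi(a))\le L\,\delta(a). \tag{3}$$

In the second inequality, $a$ is Hermitian, $\phi(0)=0$, and $\phi$ is $L$-Lipschitz on $\mathrm{spec}(a)\cup\{0\}$. It follows by writing $X$ in an eigenbasis of $\Phi(a)$.

## III. Theory of efficient dual-equivariant circuits

We first record what a synthesis theorem cannot avoid. We then prove the quantitative commutant theorem and apply it to two copies of the system. The longer proofs are in Appendix A.

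### A. Constraints on synthesis

**Observation 1.**

(i) Sector phases cannot be dropped, even for trivial $G$.

(ii) With finitely many generators, some dual-equivariant unitary needs at least $\sum_\lambda((\dim M_\lambda)^2-1)$ gates, even up to sector phases.

(iii) The order must depend on $G$, and may have to be as large as $\beta(G)$.

*Proof.* Part (i) is proved in Ref. [7], and part (ii) is a parameter count. For (iii), let $G$ be generated by $\mathrm{diag}(1,e^{2\pi i/m})$ with $m\ge2$, so that $\beta(G)=m$. Equivariant generators of order less than $m$ conserve the Hamming weight. But the Dicke states of weights $0$ and $m$ lie in the same multiplicity space. ∎

### B. Robust generation by few-body invariants

We need two facts about the ring $R$. The first says that division is polynomially well conditioned.

**Lemma 2.** Let $\mathsf A$ be a fixed matrix with $t$ rows whose $j$-th column has entries in $R_{\alpha_j}$. For every weight $\nu$ of degree $N$, the nonzero singular values of $\mathsf A:\bigoplus_jR_{\nu-\alpha_j}\to R_\nu^{\,t}$ lie in $[N^{-C},N^C]$.

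The second says that exchanging one factor for another is a few-body operation.

**Lemma 3.** Fix $f,g\in R_\alpha$. There is a $k$ such that, for every $\nu$ of degree $N$, the operator $m_fm_g^\dagger$ on $R_\nu$ is the restriction of some $h\in\mathcal B_k(K^0)$ with $\|h\|\le N^C$.

These are proved in Appendices A.1 and A.2. Together they give every projected coherent state a gapped parent Hamiltonian.

**Proposition 4.** There is a $k$ with the following property. For every $\nu$ of degree $N$ and every $v\in Z_\nu$, let $P_v=|v\rangle\langle v|\in\mathcal A(K^0)$. Then some Hermitian $h_v\in\mathcal B_k(K^0)$ satisfies

$$\|h_v\|\le1,\qquad h_vP_v=0,\qquad h_v\ge N^{-C}(I-P_v).$$

*Proof.* The ring $R\otimes R$ is the highest weight ring of $K^0\times K^0$. Let $J$ be its ideal generated by all $f\otimes g-g\otimes f$ with $f,g$ of equal weight. The ring is Noetherian, so finitely many of these elements, $F_i=f_i\otimes g_i-g_i\otimes f_i$, generate $J$.

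On $R_\nu\otimes R_\nu$, put $H=\sum_im_{F_i}m_{F_i}^\dagger$. Its range is $J\cap(R_\nu\otimes R_\nu)$, which contains all antisymmetric tensors. By Lemma 2,

$$H\ge N^{-C}P_{\rm anti}.$$

Every element of $J$ vanishes at $(\zeta,\zeta)$, so $H(v\otimes v)=0$. Therefore $H_v=(I\otimes\langle v|)H(I\otimes|v\rangle)$ satisfies

$$H_vv=0,\qquad H_v\ge\tfrac12N^{-C}(I-P_v)\quad\text{on }R_\nu.$$

Moreover, $H_v$ is a combination of the operators $m_fm_g^\dagger$ with $f,g\in\{f_i,g_i\}$, with coefficients of size at most $N^C$. Lemma 3 extends it to an element of $\mathcal B_k(K^0)$ of norm at most $N^C$, and we take the Hermitian part of the extension. Adding a large enough polynomial multiple of $\sum_i(\Omega_i-\Omega_i(\nu))^2$ makes it at least $I$ on all other weights. Rescaling gives $h_v$. ∎

The gap is uniform over all of $Z_\nu$, including states whose norm before normalization is exponentially small. This uniformity lets us use the connectedness of $Z_\nu$ quantitatively.

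For disconnected groups we need one more estimate.

**Proposition 5.** There is a $k$ such that every $x\in\mathcal A(K^0)$ satisfies

$$\|x\|\le N^C\max\{\|\mathcal T_K[ex]\|:e\in\mathcal B_k(K^0),\ \|e\|\le1\}.$$

*Proof sketch.* The twirl is a finite sum over $K/K^0$. Taking $e=m_fm_g^\dagger$ turns a cancellation in this sum into a linear relation over $R$. Lemma 2 corrects approximate relations to exact ones, and a Vandermonde argument handles the exact ones. Appendix A.3 gives the full proof. ∎

**Theorem 6.** For every closed subgroup $K\le\mathrm U(n)$ there are $k$ and $C$ such that the following holds for all $N\ge2$. If a commutator seminorm on $\mathcal A(K)$ satisfies $\delta(h)\le\|h\|$ on $\mathcal B_k(K)$, then

$$\delta(a)\le N^C\|a\|\qquad\text{for all }a\in\mathcal A(K).$$

*Proof.* **Connected groups.** Fix $\nu$ and let $D=\dim R_\nu$. Proposition 4 and Eq. (3) give $\delta(I-P_v)\le N^C$, and hence $\delta(P_v)\le N^C$, for all $v\in Z_\nu$.

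Call $u,v\in Z_\nu$ adjacent if $|\langle u,v\rangle|\ge1/(2D)$. For adjacent states, $|u\rangle\langle v|=P_uP_v/\langle u,v\rangle$, so $\delta(|u\rangle\langle v|)\le N^C$.

The adjacency graph is connected because $Z_\nu$ is connected. Along a shortest path, the vertices in even positions are pairwise nonadjacent. There are at most $D$ of them, since $D+1$ such vectors would have a strictly diagonally dominant, hence invertible, Gram matrix. So any two states are joined by a path $v_0,\dots,v_t$ with $t\le2D$.

In the product $|v_0\rangle\langle v_t|=\prod_i|v_i\rangle\langle v_{i+1}|$, every factor has norm one. The bounds in Eq. (3) therefore add, and $\delta(|v_0\rangle\langle v_t|)\le N^C$.

By Eq. (2), every $a\in\mathrm{End}(R_\nu)$ is an integral of such operators with total weight at most $D^2\|a\|$. Summing over the polynomially many weights proves the claim.

**General groups.** We use a basis of the kind introduced by Pimsner and Popa [11]. Choose $k$ that works for $K^0$ and in Proposition 5. Assume that $\delta(h)\le\|h\|$ on $\mathcal B_{3k}(K)$.

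The space $\mathcal B_k(K^0)$ has bounded dimension. We can therefore choose a bounded number of Hermitian elements $e_1=I,e_2,\dots,e_r$ of norm at most one, in terms of which its unit ball has bounded coefficients. Define

$$\mathsf L:\mathcal A(K)^r\to\mathcal A(K^0),\qquad (y_i)\mapsto\sum_ie_iy_i.$$

For the Hilbert–Schmidt inner products, $\mathsf L^\dagger x=(\mathcal T_K[e_ix])_i$. Since $\dim\mathcal P_N\le N^C$, Proposition 5 gives $\mathsf L\mathsf L^\dagger\ge N^{-C}$. The operator $\mathsf L^\dagger\mathsf L$ is left multiplication by the matrix $\Gamma=(\mathcal T_K[e_ie_j])_{ij}$. Thus the nonzero spectrum of $\Gamma$ lies in $[N^{-C},C]$.

Let $\Gamma^{-1/2}$ be the pseudoinverse of $\Gamma^{1/2}$, and put $\mathsf W=\mathsf L\Gamma^{-1/2}$. Then $\mathsf W\mathsf W^\dagger=I$. Letting $x$ act by left multiplication, we see that

$$\Theta(x)=\mathsf W^\dagger x\mathsf W=\Gamma^{-1/2}\bigl(\mathcal T_K[e_ixe_j]\bigr)_{ij}\Gamma^{-1/2}$$

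is a $*$-homomorphism from $\mathcal A(K^0)$ to the $r\times r$ matrices over $\mathcal A(K)$.

Extend $\delta$ to these matrices by applying $\Phi$ entrywise and replacing $X$ with $I_r\otimes X$. Equation (3) gives $\delta(\Gamma^{\pm1/2})\le N^C$, and hence $\delta(\Theta(h))\le N^C\|h\|$ for $h\in\mathcal B_k(K^0)$. Since $\delta\circ\Theta$ is a commutator seminorm, the connected case extends this bound to all of $\mathcal A(K^0)$.

Finally, each $a\in\mathcal A(K)$ is the $(1,1)$ entry of $\Gamma^{1/2}\Theta(a)\Gamma^{1/2}$. So $\delta(a)\le N^C\|a\|$. ∎

### C. Synthesis with polynomially many gates

Fix $k\ge2\beta(G)$ and a Hermitian basis $h_1,\dots,h_r$ of $\mathcal D_k$ with $\|h_j\|\le1$. For $N\ge k$, put $H_j=h_j^{[N]}$. A *gate* is a unitary

$$e^{i\theta H_j},\qquad 1\le j\le r,\quad|\theta|\le1.$$

A *random gate* has $j$ and $\theta$ independent and uniform.

Theorem 6 concerns sums and products of operators, whereas circuits generate a Lie group. Commutants on two copies are a known link between the two [12], and we use a quantitative form of that link. Write $\Delta(a)=a\otimes I+I\otimes a$. Let $\mathcal D_N^{(2)}$ be the swap-invariant part of $\mathcal D_N\otimes\mathcal D_N$.

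**Proposition 7.** Every commutator seminorm on $\mathcal D_N^{(2)}$ satisfies

$$\delta(a)\le N^C\|a\|\max_j\delta(\Delta(H_j)).$$

*Proof.* Let $K_1$ be the image of $G\times\mathrm U(d)$ acting on $V\otimes\mathbb C^d$. By Schur–Weyl duality and the Cauchy decomposition, the map $a\mapsto a\otimes I$ identifies $\mathcal D_N$ with the commutant of $K_1$ on $\mathrm{Sym}^N(V\otimes\mathbb C^d)$. The same fact for $l$ sites identifies $\mathcal D_{N,l}$ with $\mathcal B_l(K_1)$.

Apply Theorem 6 in degree $2N$ to the group $K=(K_1\times K_1)\rtimes\mathfrak S_2$ acting on $(V\otimes\mathbb C^d)^{\oplus2}$. Let $l$ be the resulting order. Restriction to the summand $\mathrm{Sym}^N\otimes\mathrm{Sym}^N$ maps $\mathcal A(K)$ onto $\mathcal D_N^{(2)}$, and every element has a lift of the same norm. It maps $\mathcal B_l(K)$ into $\mathcal D_{N,l}\otimes\mathcal D_{N,l}$.

The argument for Eq. (1) also applies to two copies. It therefore suffices to bound $\delta$ on the images of a fixed basis of $(\mathcal U_l^G\otimes\mathcal U_l^G)^{\mathfrak S_2}$.

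Let $f_i$ be homogeneous generators of $\mathcal I$ of degree at most $\beta(G)$, and put $f_i^-=f_i\otimes1-1\otimes f_i$. The ring $(\mathcal I\otimes\mathcal I)^{\mathfrak S_2}$ is generated by the $\Delta(f_i)$ and by

$$f_i^-f_j^-=2\Delta(f_if_j)-\Delta(f_i)\Delta(f_j).$$

This ring is the associated graded ring of $(\mathcal U^G\otimes\mathcal U^G)^{\mathfrak S_2}$. By induction on the degree, the latter algebra is generated by $\Delta(\mathcal U_k^G)$.

Each of our basis elements is thus a fixed noncommutative polynomial in fixed elements of $\Delta(\mathcal U_k^G)$. These act as combinations of the $\Delta(H_j)$ with coefficients of size at most $N^C$. Equation (3) completes the proof. ∎

We can now prove the main result.

**Theorem 8.** Let $G\le\mathrm U(d)$ be any closed subgroup. Fix $k\ge2\beta(G)$ and the basis $h_1,\dots,h_r$ above. There is a constant $C$ such that, for every $N\ge k$, every unitary $u\in\mathcal D_N$ is a sector phase times a product of at most $N^C$ gates. If $u$ has determinant one on every $M_\lambda$, no sector phase is needed.

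*Proof.* Represent $\mathcal D_N$ on $M=\bigoplus_\lambda M_\lambda$, which has dimension at most $N^C$. Let $\mathfrak s$ be the space of Hermitian elements that are traceless in every sector. Let $\mathrm{pr}$ be the orthogonal projection onto $\mathfrak s$. We may assume that $\mathfrak s\ne0$.

**Step 1: second moments converge quickly.** The average of $X\mapsto u^{\otimes2}X(u^\dagger)^{\otimes2}$ over one random gate is the self-adjoint map

$$\mathbb M=\frac1r\sum_j\mathrm{sinc}\bigl(\mathrm{ad}\,\Delta(H_j)\bigr),\qquad \mathrm{sinc}\,s=\frac{\sin s}{s}.$$

It fixes every operator that commutes with $u^{\otimes2}$ for all unitaries $u\in\mathcal D_N$.

Let $X$ be orthogonal to those operators. Then the Haar average of $\|[X,u^{\otimes2}]\|_2^2$ equals $2\|X\|_2^2$. Proposition 7 gives

$$\max_j\|[X,\Delta(H_j)]\|_2\ge N^{-C}\|X\|_2.$$

Since $|\mathrm{sinc}\,s|\le1-s^2/32$ for $|s|\le4$, the map $\mathbb M^L$ is within $(1-N^{-C})^L$ of the Haar twirl.

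**Step 2: short conjugates point in every direction.** Let $m_\lambda=\dim M_\lambda\ge2$. Take unit vectors $v\in M_\lambda$ and $w\in M_\lambda^{\otimes2}$ with $w\perp v\otimes v$. Apply Proposition 7 on $M_\lambda^{\otimes2}$, with $X=|w\rangle\langle v\otimes v|$ and $a=|v\rangle\langle v|^{\otimes2}$. Here $\delta(a)=1$, so

$$\max_j\|\mathrm{pr}(H_j)_\lambda\|_2\ge N^{-C}.$$

For $a\in\mathfrak s$, Schur orthogonality now gives

$$\sum_j\mathbb E_{\rm Haar}\bigl[\mathrm{Tr}(a\,uH_ju^\dagger)^2\bigr]=\sum_{j}\sum_{\lambda:\,m_\lambda\ge2}\frac{\|a_\lambda\|_2^2\,\|\mathrm{pr}(H_j)_\lambda\|_2^2}{m_\lambda^2-1}\ge N^{-C}\|a\|_2^2.$$

By Step 1, half of this lower bound holds for random circuits of some length $L\le N^C$.

Let $\mathcal Y$ be the compact set of all $\mathrm{pr}(uH_ju^\dagger)$ with $u$ a product of $L$ gates. We have shown that

$$\max_{b\in\mathcal Y}|\mathrm{Tr}(ab)|\ge N^{-C}\|a\|_2\qquad(a\in\mathfrak s). \tag{4}$$

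**Step 3: exact synthesis.** Choose a basis $b_1,\dots,b_D$ of $\mathfrak s$ from $\mathcal Y$ with the largest absolute determinant. By Cramer's rule, the elements of $\mathcal Y$ have coordinates of size at most one in this basis. So Eq. (4) still holds with $\mathcal Y$ replaced by the basis.

Consider the map

$$\theta\mapsto-i\log\bigl(e^{i\theta_1b_1}\cdots e^{i\theta_Db_D}\bigr)\in\mathfrak s.$$

Its derivative at $0$ has an inverse of norm at most $N^C$. Its second derivative is at most $N^C$ on a ball of inverse-polynomial radius. By the quantitative inverse function theorem, its values with all $|\theta_i|\le1$ cover a ball of radius $N^{-C}$.

Up to a sector phase, each $e^{i\theta_ib_i}$ is a product of $2L+1$ gates. Up to a sector phase, the target unitary is $e^{ia}$ with $a\in\mathfrak s$ and $\|a\|\le2\pi$. Write it as $(e^{ia/t})^t$, with a polynomially large integer $t$ for which $a/t$ lies in the covered ball. This proves the first claim.

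A unitary matrix of determinant one is a group commutator: in an eigenbasis, it is the commutator of a diagonal unitary and the cyclic shift. Sector phases cancel in a commutator, which proves the second claim. ∎

The symmetric subspace is a sum of sectors. Theorem 8 therefore also covers $N$ bosons in $d$ modes with any fixed compact group of passive linear symmetries.

### D. Example

In the setting of Ref. [4], a site is a block of $b$ qubits and $G=\{U^{\otimes b}:U\in\mathrm{SU}(2)\}$. Theorem 8 applies to every fixed $b$. For the qubit pairs of HyQuRP, the order can be made explicit.

**Corollary 9.** For $b=2$ and $N\ge12$, every dual-equivariant unitary on $2N$ qubits is, up to a sector phase, a product of $N^{O(1)}$ gates of order at most $12$.

*Proof.* We show that $\beta(G)\le6$. As a representation of $\mathrm{SO}(3)$, $\mathrm{End}\,V$ consists of two scalars, three vectors and one traceless symmetric matrix $S$. By the first fundamental theorem for $\mathrm{SO}(3)$, the invariants are generated by the scalars and by

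$$\mathrm{Tr}\,S^i,\qquad u\cdot S^iv,\qquad\det(S^iu,S^jv,S^lw),$$

where $u,v,w$ are among the vectors. The Cayley–Hamilton theorem reduces the first two families to degree at most $4$.

In the third family, let $S_1,S_2,S_3$ denote the action of $S$ on the three slots. A symmetric polynomial in them multiplies the determinant by an invariant of $S$. Over the symmetric polynomials, $\mathbb C[S_1,S_2,S_3]$ is spanned by monomials of degree at most $3$. So degree $6$ suffices. ∎

By Schur–Weyl duality, each generator in Corollary 9 is the twirl of a linear combination of permutations of $24$ wires. The gates thus have the general form described in Ref. [4]. We make no claim for the smaller family $P_k^\pm$ used in its experiments.

## IV. Application: random dual-equivariant circuits

### A. Mixing and variance at polynomial depth

The standard variance formulas for structured circuits assume that the circuit is a $2$-design on its Lie group [13, 14]. Theorem 8 shows that polynomial depth is enough, modulo sector phases. Let $\mathbb G=\prod_\lambda\mathrm{PU}(M_\lambda)$.

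**Corollary 10.** In the setting of Theorem 8, the following hold for a suitable $C$.

(i) Averaging over one random gate has norm at most $1-N^{-C}$ on the mean-zero functions in $L^2(\mathbb G)$.

(ii) Let $\rho$ be any state, let $O\in\mathcal D_N$ be Hermitian, and put $f(u)=\mathrm{Tr}(Ou\rho u^\dagger)$. For a product of at least $N^C$ independent random gates,

$$\mathrm{Var}\,f\ge N^{-C}\Bigl(\max_{\mathbb G}f-\min_{\mathbb G}f\Bigr)^2.$$

*Proof.* Part (i) is the usual passage from diameter to spectral gap [15]. The averaging operator is $\mathbb A=\frac1r\sum_j\mathrm{sinc}(A_j)$, where $A_j$ is the self-adjoint generator of translation by $e^{i\theta H_j}$. In particular, $\mathbb A\ge-1/4$.

Let $\xi$ be a mean-zero unit vector. Since $\min(s^2,4)\le C(1-\mathrm{sinc}\,s)$, every gate moves $\xi$ by at most $C\langle\xi,(I-\mathbb A)\xi\rangle^{1/2}$. Some element of $\mathbb G$ moves $\xi$ by at least one, and that element is a product of at most $N^C$ gates. This proves (i).

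For (ii), assume that $f$ is not constant. Shift and rescale it to have Haar mean zero and supremum norm one. Both $f$ and $f^2$ lie in translation-invariant function spaces of dimension at most $D=(\dim\mathcal D_N)^4$ that contain the constants. On such spaces, $\|\cdot\|_\infty\le\sqrt D\,\|\cdot\|_{L^2}$. Hence the Haar variance of $f$ is at least $1/D$.

By (i), after $L$ gates the means of $f$ and $f^2$ are within $\sqrt D(1-N^{-C})^L$ of their Haar values. A polynomially large $L$ gives the claim. ∎

For an invariant observable, an exponentially small variance at this depth therefore occurs only if the output is almost constant over the whole dual-equivariant group.

### B. Comparison to other results on symmetric circuits

The closest results concern permutation-invariant qubits. Albertini and D'Alessandro [6] studied their controllability, and Kazi, Larocca and Cerezo [7] determined the Lie algebra of $k$-body gates. Deliyannis and Marvian [9] treated an additional $\mathrm U(1)$ symmetry through the Tavis–Cummings interaction. For trivial $G$ we have $\beta(G)=1$, so Theorem 8 gives two-body gates and polynomial depth in every fixed local dimension. To our knowledge, no polynomial bound was known for a general on-site group.

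Other synthesis methods use more resources. The Schur transform [16] uses ancillas and gates that break the symmetry. Castro-Silva, Gur and Strelchuk [17] implement permutation-symmetric unitaries by linear combinations of unitaries, with auxiliary registers. The circuits of Refs. [8, 18] preserve an on-site symmetry but address individual sites. In Theorem 8, every gate has both symmetries and acts only on the given sites.

## V. Conclusion and Discussion

We have shown that, for any fixed compact on-site symmetry, dual-equivariant circuits of bounded order and polynomial depth lose only the sector phases. The proof needs no basis of the multiplicity spaces. Polynomial division supplies gapped parent Hamiltonians, and the connectedness of the projected coherent states rules out bottlenecks.

The result has limits. The exponent is not explicit, and the theorem does not cover blocks that grow with $N$. Sector phases are invisible to invariant observables, but they can affect observables attached to individual sites, such as the pairwise readout of HyQuRP. The theorem also implies no quantum advantage, since permutation symmetry at fixed local dimension often permits efficient classical simulation [19]. The optimal exponent, and the smallest order that still gives polynomial depth, remain to be determined.

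## Appendix A: Proofs

### 1. Proof of Lemma 2

Multiplication by a fixed polynomial has norm at most $N^C$, which gives the upper bound. For the lower bound, we must solve $\mathsf Aq=F$ with $\|q\|\le N^C\|F\|$ whenever a solution exists.

**Division in a polynomial ring.** We use Hörmander's division theorem [20, Theorem 7.6.11] with the weight $\varphi(z)=|z|$. It states the following. For a fixed matrix $\mathsf A$ of polynomials on $\mathbb C^n$, there are constants $s,C$ such that, for every entire vector $u$, some entire vector $v$ satisfies $\mathsf Av=\mathsf Au$ and

$$\int|v|^2e^{-|z|}(1+|z|^2)^{-s}\le C\int|\mathsf Au|^2e^{-|z|}.$$

Suppose that column $j$ is homogeneous of degree $d_j$, and that $F=\mathsf Au$ is homogeneous of degree $D$. Different degrees are orthogonal for radial weights, so we may keep only the part of $v_j$ of degree $D-d_j$.

In polar coordinates, the radial integral on the right is $(2D+2n-1)!$. Those on the left are smaller by at most a factor $(D+2)^C$. In degree $D$, the squared Gaussian norm is a constant times $(D+n-1)!$ times the squared norm on the sphere. Consequently,

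$$F=\mathsf Av,\qquad\|v\|\le(D+2)^C\|F\|. \tag{A1}$$

**Transfer to $R$.** We follow the classical transfer principle [10] and keep track of norms. Let $K'$ be the simply connected cover of the commutator subgroup of $K^0$, with fundamental weights $\omega_i$. Introduce new variables $y=(y_i)$ with $y_i\in V_{\omega_i}$. Let $y_0$ be a tuple of unit highest weight vectors.

Let $\nu$ restrict to $\sum_in_i\omega_i$. Put $\mathbf n=(n_i)$, $\mathbf n!=\prod_in_i!$ and $y^{\otimes\mathbf n}=\bigotimes_iy_i^{\otimes n_i}$. We have $\sum_in_i\le CN$.

The vector $y_0^{\otimes\mathbf n}$ generates a copy of $V_\nu$. For $f\in R_\nu$, let $\phi_f$ be the $K'$-equivariant linear map that sends this vector to $f$ and vanishes on the orthogonal complement of that copy. Then $\tilde f(y)=\phi_f(y^{\otimes\mathbf n})$ is a polynomial in $(z,y)$, and

$$\tilde f(\kappa y_0)=\kappa f\quad(\kappa\in K'),\qquad\|\tilde f\|^2=\mathbf n!\,\dim V_\nu\,\|f\|^2. \tag{A2}$$

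Also, by Cauchy–Schwarz, any polynomial $v$ of multidegree $\mathbf n$ in $y$ satisfies

$$\|v(\kappa y_0)\|^2\le\|v\|^2/\mathbf n!. \tag{A3}$$

If $F=\mathsf Aq$, then $\tilde F-\tilde{\mathsf A}\tilde q$ vanishes on the orbit $K'y_0$. Its entries lie in the ideal generated by the multihomogeneous polynomials in $y$ that vanish on this orbit. Append to $\tilde{\mathsf A}$, as new columns, finitely many such generators times each coordinate vector. The resulting matrix is fixed.

Equation (A1) now gives a vector $v$ with $\|v\|\le N^C\|\tilde F\|$ and $\tilde F=\tilde{\mathsf A}v$ on the orbit. We may take $v_j$ to have multidegree $\mathbf n-\mathbf n_j$, where $\mathbf n_j$ corresponds to $\alpha_j$. Put

$$q_j'=\int_{K'}\kappa^{-1}v_j(\kappa y_0)\,d\kappa.$$

Then $F=\mathsf Aq'$. Each $q_j'$ lies in $R$, because it is the image of $y_0^{\otimes(\mathbf n-\mathbf n_j)}$ under an equivariant map. By Eqs. (A2) and (A3), each nonzero component satisfies

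$$\|q_j'\|^2\le N^C\frac{\mathbf n!}{(\mathbf n-\mathbf n_j)!}\dim V_\nu\,\|F\|^2\le N^C\|F\|^2.$$

Projecting $q_j'$ onto $R_{\nu-\alpha_j}$ finishes the proof. ∎

### 2. Proof of Lemma 3

We may assume that $R_{\nu-\alpha}\ne0$. For $s\in R_\nu$, the vector $\bar g(\partial)s$ has weight $\nu-\alpha$, and $m_g^\dagger s$ is its isotypic component of type $\nu-\alpha$.

Only the types in $V_\alpha^*\otimes V_\nu$ can occur, and there are at most $\dim V_\alpha$ of them. Each unwanted type $\mu$ is removed by a factor

$$\frac{\Omega_i-\Omega_i(\mu)}{\Omega_i(\nu-\alpha)-\Omega_i(\mu)}$$

whose denominator is a nonzero integer. Let $\pi(\Omega)$ be the product of these factors. Then $Q=f(z)\pi(\Omega)\bar g(\partial)$ is a degree-preserving differential operator of bounded order. It has norm at most $N^C$ and agrees with $m_fm_g^\dagger$ on $R_\nu$.

It remains to make $Q$ invariant. Compress it to $V_\nu\otimes R_\nu$. For $s,t\in R_\nu$, let $Q_{s,t}\in\mathrm{End}(V_\nu)$ be the partial matrix element. The map $Q\mapsto Q_{s,t}$ is equivariant, so $Q_{s,t}$ involves only a fixed finite set of $K^0$-types.

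Let $\mathfrak k$ be the complexified Lie algebra of $K^0$. Its enveloping algebra $U(\mathfrak k)$ maps onto $\mathrm{End}(V_\nu)$. Each isotypic component of $U(\mathfrak k)$ is finitely generated over the center [21], and the center acts on $V_\nu$ by scalars. Hence all $Q_{s,t}$ lie in the image $\mathcal E$ of $U_l(\mathfrak k)$, for some fixed $l$.

The space $\mathcal E$ is closed under adjoints. It is spanned by the monomials of degree at most $l$ in Chevalley root vectors and an integral basis of the Cartan subalgebra. These monomials and their adjoints preserve a lattice in $V_\nu$. Their Gram matrix therefore has fixed size and integer entries of size at most $N^C$. The product of its nonzero eigenvalues is a positive integer, so each nonzero eigenvalue is at least $N^{-C}$.

Let $e_\nu\in V_\nu$ be a unit highest weight vector. Let $u$ be the orthogonal projection of $|e_\nu\rangle\langle e_\nu|$ onto $\mathcal E$. By the eigenvalue bound, $u$ is the image of some $\hat u\in U_l(\mathfrak k)$ with coefficients of size at most $N^C$. Set

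$$h=\dim V_\nu\cdot\mathcal T_{K^0}[Q\hat u].$$

This operator is invariant, has bounded order and has norm at most $N^C$. Moreover,

$$\langle s,ht\rangle=\mathrm{Tr}(Q_{s,t}u)=\langle e_\nu,Q_{s,t}e_\nu\rangle=\langle s,m_fm_g^\dagger t\rangle.\qquad∎$$

### 3. Proof of Proposition 5

Let $\eta$ be the maximum in the statement. We take $k$ large enough for the finitely many uses of Lemma 3 below.

Let $\Sigma\le K$ be the subgroup that preserves $T$ and the positive roots. Then $\Sigma K^0=K$ and $\Sigma\cap K^0=T$. It acts on $R$ by unitary ring automorphisms that permute the spaces $R_\nu$. Fix representatives of the $p=[K:K^0]$ cosets of $T$ in $\Sigma$, including the identity. On $\mathcal A(K^0)$, the twirl $\mathcal T_K$ is the average over these representatives.

**Step 1: reduction to one weight.** Choose $\nu$ and a unit vector $w\in R_\nu$ with $\|xw\|=\|x\|$. The stabilizer $\Sigma_\nu$ is one of finitely many groups, so we may treat it as fixed. Below, $c$ runs over the representatives in $\Sigma_\nu$. Define

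$$u_c=xc^{-1}w,\qquad\Psi(y)=\sum_cc\,y\,u_c\quad(y\in\mathrm{End}\,R_\nu).$$

We have $\langle w,\Psi(x^\dagger)\rangle=\sum_c\|u_c\|^2\ge\|x\|^2$. It therefore suffices to prove

$$\|\Psi(y)\|\le N^C\eta\|y\|. \tag{A4}$$

For fixed $f,g$ of equal weight, Lemma 3 extends $m_fm_g^\dagger$ to an invariant operator of bounded order. Multiply it by a Casimir polynomial, as in Appendix A.2, that equals one on $\nu$ and zero on the rest of the orbit $\Sigma\nu$. The result $e$ satisfies $p\,\mathcal T_K[ex]w=\Psi(m_fm_g^\dagger)$. Hence

$$\|\Psi(m_fm_g^\dagger)\|\le N^C\eta. \tag{A5}$$

**Step 2: decomposition of $y$.** The conjugate ring $\bar R$ is the highest weight ring of the conjugate representation, for the opposite positive roots. So Lemma 2 applies to $R\otimes\bar R$. Under the identification $R_\mu\otimes\bar R_\mu=\mathrm{End}(R_\mu)$, multiplication by $f\otimes\bar g$ is the map $y\mapsto m_fym_g^\dagger$.

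Let $\mathcal S=\bigoplus_\mu R_\mu\otimes\bar R_\mu$, where $\mu$ runs over the weights fixed by $\Sigma_\nu$. This is the ring of invariants of a closed subgroup of $T\times T$, so it is finitely generated. Let $\alpha_1,\dots,\alpha_t$ be the weights of nonzero homogeneous generators.

For $I\subset\{1,\dots,t\}$, put $\tau_I=\ell\sum_{i\in I}\alpha_i$. Let $\Sigma_I\le\Sigma_\nu$ be the subgroup that acts by scalars on $R_{\tau_I}$.

Suppose that an element of $\Sigma_\nu$ is scalar on $R_{\mu+\mu'}$, where $\mu,\mu'$ are fixed by $\Sigma_\nu$ and $R_{\mu'}\ne0$. Multiplying by one of its eigenvectors in $R_{\mu'}$ shows that it is scalar on $R_\mu$. So the groups $\Sigma_I$ decrease as $\ell$ grows. They contain $T$, so they stabilize. Fix $\ell\ge1$ for which all of them have stabilized. Then

$$\Sigma_I\text{ is scalar on }R_\mu\text{ whenever }\mu\in\Lambda_I:=\sum_{i\in I}\mathbb Z_{\ge0}\,\alpha_i. \tag{A6}$$

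Consider a monomial of weight $\nu$ in the generators, with exponents $n_i$. Put

$$I=\{i:n_i\ge p\ell\},\qquad\alpha'=\sum_{i\notin I}n_i\alpha_i,\qquad\alpha=\alpha'+p\tau_I,\qquad\mu=\nu-\alpha\in\Lambda_I.$$

The monomial lies in $(R_{\alpha'}R_{p\tau_I}\otimes\bar R_\alpha)\cdot\mathrm{End}(R_\mu)$. Only finitely many pairs $(I,\alpha')$ are possible.

Apply Lemma 2 using just the pairs that occur for this $\nu$. There are finitely many such selections, so the constant is uniform. We obtain $y$ as a sum of boundedly many terms

$$m_{f'f''}\,y'\,m_g^\dagger,\qquad y'\in\mathrm{End}(R_\mu),\quad\|y'\|\le N^C\|y\|.$$

Here $f'\in R_{\alpha'}$, $f''\in R_{p\tau_I}$ and $g\in R_\alpha$ come from fixed bases.

Fix one term and put $q_c=m_g^\dagger u_c\in R_\mu$. The image of this term under $\Psi$ is

$$\sum_cc\bigl(f'f''\,y'q_c\bigr). \tag{A7}$$

By Eq. (A5), the sum $\sum_cc(f)\,c(q_c)$ has norm at most $N^C\eta$ for every $f$ in a fixed basis of $R_\alpha$. Apply Lemma 2 to the fixed matrix $(c(f))_{f,c}$. After changing each $q_c$ by at most $N^C\eta$, we have

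$$\sum_cc(fq_c)=0\qquad\text{for all }f\in R_\alpha. \tag{A8}$$

This changes (A7) by at most $N^C\eta\|y\|$. It remains to show that Eq. (A8) forces (A7) to vanish.

**Step 3: the exact relation.** Suppose that $c,\tilde c$ lie in different left cosets of $\Sigma_I$. Then $c^{-1}\tilde c$ has two eigenvectors in $R_{\tau_I}$ with different eigenvalues. Hence, for generic $g_0,g_1\in R_{\tau_I}$, the rational function $c(g_1)/c(g_0)$ is different for different cosets. It is the same within each coset.

Insert $f=a\,g_0^{p-j}g_1^j$ into Eq. (A8), with $a\in R_{\alpha'}$ and $0\le j\le p$. The Vandermonde matrix of these rational functions is invertible. So the sum $\sum_cc(ag_0^pq_c)$ vanishes over each coset separately.

Fix a coset $c_0\Sigma_I$ and write $c=c_0c'$. By Eq. (A6), $c'$ acts on $R_{\nu-\alpha'}$ by a scalar $\chi(c')$. Applying $c_0^{-1}$ and cancelling $g_0^p$ gives

$$\sum_{c\in c_0\Sigma_I}\chi(c')\,c'(a)\,q_c=0\qquad(a\in R_{\alpha'}).$$

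Let $\sigma\subset R_{\alpha'}$ be an irreducible $\Sigma_I$-module. Since $\Sigma_I$ is scalar on $R_\mu$, the kernel of the multiplication map $\sigma\otimes R_\mu\to R$ has the form $\sigma\otimes Y$ for a subspace $Y$. Since $R$ is a domain, $Y=0$. Decomposing $R_{\alpha'}$ into irreducible modules, we obtain the tensor identity

$$\sum_{c\in c_0\Sigma_I}\chi(c')\,c'(f')\otimes q_c=0.$$

Apply the linear map $a\otimes q\mapsto c_0(a\,f''\,y'q)$. The element $f''\,y'q_c$ lies in $R_{\nu-\alpha'}$, where $c'$ acts by $\chi(c')$. The result is therefore exactly the part of (A7) indexed by this coset. So (A7) vanishes, which proves Eq. (A4). ∎
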